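\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand\E{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\DeclareMathOperator*{\argmin}{\arg\min}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Fast Gradient Methods for Highly Smooth Problems in $L^s$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Euclidean norm, gradient methods for convex problems gain nothing from smoothness beyond the second order.
This paper shows that, in the $L^s$ norm with $2 \leq s < \infty$, they gain from smoothness exactly up to the order $s$.
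Suppose that the energy has an $L$-Lipschitz gradient and is smooth of order $r \leq s$ with constant $M$.
For any $\delta>0$, we construct a deterministic method whose error on a set of diameter $R$, after $n$ evaluations of the energy and its gradient, is $O(LR^2 n^{-2} + MR^r n^{-(r-1+r/s)+\delta})$ in every dimension.
This is Nesterov's Euclidean rate plus, up to $n^{\delta}$, the rate of optimal tensor methods.
A new lower bound shows that the gain saturates when $r>s$.
The two bounds determine the minimax error for all $r$, $s$, $L$, $M$, and $R$ up to the factor $n^{\delta}$.
Applications to uniformly convex energies of $s$-Laplacian type and to the maximum and spectral norms are given.
\end{abstract}

\noindent\textbf{Keywords:} gradient methods, higher-order smoothness, uniform convexity, oracle complexity, non-Euclidean norms

\noindent\textbf{MSC Classification:} 90C25, 90C60, 68Q25, 65K05

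\section{Introduction}
\label{Sec:Introduction}
The subject of this paper is the complexity of first-order methods for the problem
\begin{equation}
\label{model}
\min_{x \in K} f(x),
\end{equation}
where $K$ is a compact convex subset of a finite-dimensional normed space $(X,\|\cdot\|)$ and $f \colon X \to \mathbb{R}$ is convex and differentiable.
A solution of~\eqref{model} is denoted by $x^*$.
One oracle call returns $f(x)$ and $\nabla f(x)$.
As usual, computations that involve only $K$, the norm, and previous answers of the oracle are not counted.
We begin with the two properties of $f$ that govern the complexity.

\begin{definition}
\label{Def:convex}
Let $p \geq 2$ and $\mu>0$.
We call $f$ $(p,\mu)$-uniformly convex on $K$ if
\begin{equation*}
f(y) \geq f(x) + \langle \nabla f(x), y-x \rangle + \frac{\mu}{p}\|y-x\|^p, \quad x,y \in K.
\end{equation*}
\end{definition}

\begin{definition}
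\label{Def:smooth}
Let $r>1$, $M>0$, and $k=\lceil r\rceil-1$.
We call $f$ $(r,M)$-smooth if $f \in C^k(X)$ and
\begin{equation*}
\left| \left(D^k f(x) - D^k f(y)\right)[v,\dots,v] \right| \leq M \|x-y\|^{r-k}\|v\|^k, \quad x,y,v \in X.
\end{equation*}
\end{definition}

The case $r<2$ of Definition~\ref{Def:smooth} is weak smoothness, and $r=2$ means that the gradient is Lipschitz continuous.
In a Euclidean norm, the gradient complexity of convex minimization does not improve for $r>2$, since the classical hard instances are quadratic~\cite{Nesterov:2018}.

Our motivation is the $s$-Laplacian energy
\begin{equation}
\label{sLap}
f(u) = \frac{1}{s}\int_{\Omega} |\nabla u|^s \,dx - \int_{\Omega} \zeta u \,dx, \quad s>2,
\end{equation}
on a finite element subspace of $W_0^{1,s}(\Omega)$, with a load $\zeta$.
Park~\cite{Park:2022} used~\eqref{sLap} as the model problem for momentum methods that reflect both uniform convexity and weak smoothness.
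For a $(p,\mu)$-uniformly convex energy with an $L$-Lipschitz gradient, the bound of~\cite{Park:2022} for reaching the accuracy $\epsilon$ is, up to a logarithm,
\begin{equation}
\label{Euclid}
O\left( \kappa^{\frac12}\epsilon^{-\frac{p-2}{2p}} \right), \qquad \kappa = L/\mu^{\frac{2}{p}}.
\end{equation}
The same count is obtained by restarts~\cite{NN:1985,RD:2020}, and parameter-free methods for such problems have since been developed~\cite{JTZ:2026,KVDG:2026,WG:2026}.
The count~\eqref{Euclid} is a Euclidean one.
However, the norm in which~\eqref{sLap} has mesh-independent constants is $\|\nabla u\|_{L^s}$.

In an $L^s$ norm with $s>2$, the optimal error for energies with a Lipschitz gradient is of order $n^{-(1+2/s)}$ instead of $n^{-2}$~\cite{DGJ:2018,GN:2015,NN:1985}, and~\eqref{Euclid} fails.
Several ways around this barrier are known.
Tensor methods use all derivatives of order less than $r$ and attain the error $O(n^{-(r-1+r/s)})$ for $(r,M)$-smooth functions~\cite{ABJS:2024,CGM:2024}.
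Area convexity gives acceleration in the maximum norm for bilinear problems whose matrix is available~\cite{Sherman:2017}.
Adaptive gradient methods give the rate $n^{-2}$ if all Hessians are dominated by a single diagonal matrix of bounded trace~\cite{XWWL:2025}.
The energy~\eqref{sLap} is smooth of order $s$, which suggests a different question: how much of this smoothness can be exploited by a method that sees only values and gradients?

We answer this question for every order of smoothness.
Let $f$ be convex, $(2,L)$-smooth, and $(r,M)$-smooth on $\ell_s^d$, where $r>2$ and $2 \leq s<\infty$, and let $K$ be a ball of radius $R$.
For $2 \leq q \leq r$, write
\begin{equation}
\label{beta}
\beta(q) = q-1+\frac{q}{s}, \qquad M_q = L^{\frac{r-q}{r-2}}M^{\frac{q-2}{r-2}}.
\end{equation}
We prove that, in high dimension, the minimax error of deterministic methods after $n$ oracle calls is
\begin{equation}
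\label{law}
\frac{LR^2}{n^2} + \min\left\{ \frac{LR^2}{n^{\beta(2)}}, \frac{M_qR^q}{n^{\beta(q)}} \right\}, \qquad q=\min\{r,s\},
\end{equation}
up to constants and a factor $n^{\delta}$ in the last term, where $\delta>0$ is arbitrary.
For $r \leq s$, gradients are therefore nearly as powerful as tensors, except for the unavoidable term $LR^2/n^2$.
For $r>s$, the additional derivatives matter only through the interpolated constant $M_s$.
In this range, \eqref{law} can exceed both the Euclidean and the tensor lower bounds by a power of $n$.
The classical Euclidean fact is the case $s=2$, and~\eqref{sLap} lies exactly at the saturation point $r=s$.
As a consequence, \eqref{Euclid} holds in the $W^{1,s}$ norm for all energies that are as convex and as smooth as~\eqref{sLap}.
In the maximum and spectral norms, our bound continues to improve at every order.

The method combines contraction steps in the spirit of~\cite{DN:2023} with an auxiliary sequence of controlled movement.
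Movement bounds have recently been used for acceleration in nondual geometries~\cite{MBGM:2026}, and our auxiliary sequences adapt ideas from online learning~\cite{DHS:2011,FRS:2017}.
To the best of our knowledge, the recursive radial averaging in Section~\ref{Sec:Smooth} and the saturation phenomenon are new.

Section~\ref{Sec:Setting} states the assumptions.
The method is presented and analyzed in Section~\ref{Sec:Smooth}, and it is applied to uniformly convex problems in Section~\ref{Sec:Uniform}.
Section~\ref{Sec:Lower} contains the lower bounds and the proof of~\eqref{law}.
Open questions are collected in Section~\ref{Sec:Conclusion}.

\section{Geometry and smoothness}
\label{Sec:Setting}
In this section, we formulate the properties of $X$ and $f$ that the method needs.
Throughout the paper, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform random signs, and all random vectors in $X$ take finitely many values.

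\begin{assumption}
\label{Ass:space}
There are $s \in [2,\infty)$ and $\tau,\chi \geq 1$ such that
\begin{gather}
\label{cotype}
\sum_i \|v_i\|^s \leq \tau^s\, \E \Big\| \sum_i \varepsilon_i v_i \Big\|^s, \\
\label{UMD}
\E \Big\| \sum_{k=2}^N \pm (Y_k-Y_{k-1}) \Big\|^s \leq \chi^s\, \E\|Y_N-Y_1\|^s
\end{gather}
for all finite families $\{v_i\} \subset X$, all $X$-valued martingales $Y_1,\dots,Y_N$, and all fixed choices of signs.
\end{assumption}

These are the cotype and UMD inequalities.
They hold for every subspace of $L^s(\Omega;\mathbb{R}^d)$, with $\tau=1$ by Clarkson's inequality and $\chi=s-1$ by Burkholder's inequality~\cite{Burkholder:1988}.
This covers $\ell_s^d$ and finite element spaces with the norm $\|\nabla u\|_{L^s}$.
They also hold for the Schatten $s$-norm, with $\tau=1$~\cite{McCarthy:1967} and $\chi=O(s)$~\cite{Randrianantoanina:2002}.

We measure smoothness by the symmetric difference
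\begin{equation*}
\psi_f(x;v) = \frac{f(x+v)+f(x-v)}{2}-f(x) \geq 0.
\end{equation*}

\begin{assumption}
\label{Ass:smooth}
The function $f$ is convex, and there are $q \geq 2$ and $L,M>0$ with the following property.
For each $x \in K$, there is a polynomial $P_x$ on $X$ of degree at most $q$ such that, for all $v \in X$,
\begin{gather}
\label{upper}
\psi_f(x;v) \leq L\|v\|^2+M\|v\|^q, \\
\label{poly}
P_x(v)-M\|v\|^q \leq \psi_f(x;v) \leq 4\left(P_x(v)+M\|v\|^q\right).
\end{gather}
\end{assumption}

The polynomials $P_x$ appear only in the analysis.
Since $\psi_f \geq 0$, the estimate $|\psi_f(x;v)-P_x(v)| \leq M\|v\|^q$ implies~\eqref{poly}.
The factor $4$ allows us to include functions with stable Hessians in the sense of~\cite{CJJ:2020}.

\begin{lemma}
\label{Lem:examples}
Let $f$ be convex. Assumption~\ref{Ass:smooth} holds in each of the following cases.
\begin{enumerate}
\item If $f$ is $(2,L)$-smooth and $(r,M)$-smooth with $r>2$, it holds with the parameters $(q,L,CM_q)$ for every $q \in [2,r]$, where $C$ depends on $r$ only.
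\item If $f \in C^2(X)$ is $(2,L)$-smooth and $\nabla^2f(y) \preceq 2\nabla^2 f(x)$ whenever $\|x-y\| \leq \rho$, it holds with $(q,L,L\rho^{2-q})$ for every $q \geq 2$.
\item If $f$ is given by~\eqref{sLap}, $\|u\|=\|\nabla u\|_{L^s}$, and $\|u\| \leq R$ on $K$, it holds with $(s,CR^{s-2},C)$, where $C$ does not depend on the finite element space.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, set $\rho=(L/M)^{1/(r-2)}$, so that $M_q=L\rho^{2-q}$.
Taylor's theorem gives a polynomial $P$ of degree less than $r$ with $|\psi_f(x;v)-P(v)| \leq M\|v\|^r$.
As $\psi_f(x;v) \leq L\|v\|^2$, we have $|P(v)| \leq 2L\rho^2$ for $\|v\| \leq \rho$.
All norms on univariate polynomials of degree less than $r$ are equivalent, so the homogeneous part $P_j$ of degree $j$ satisfies $|P_j(v)| \leq CL\rho^2(\|v\|/\rho)^j$.
Let $P_x=\sum_{j \leq q}P_j$.
For $\|v\| \leq \rho$, we bound $|\psi_f(x;v)-P_x(v)|$ by $M\|v\|^r+\sum_{j>q}|P_j(v)|$.
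For $\|v\|>\rho$, we bound it by $L\|v\|^2+\sum_{j \leq q}|P_j(v)|$.
Both expressions are at most $CL\rho^2(\|v\|/\rho)^q$.

In the second case, take $P_x(v)=\frac14\nabla^2f(x)[v,v]$.
The identity
\begin{equation*}
\psi_f(x;v)=\frac12\int_{-1}^1(1-|t|)\nabla^2f(x+tv)[v,v]\,dt
\end{equation*}
gives $P_x(v) \leq \psi_f(x;v) \leq 4P_x(v)$ for $\|v\| \leq \rho$.
For $\|v\|>\rho$, both $P_x(v)$ and $\psi_f(x;v)$ lie between $0$ and $L\|v\|^2 \leq L\rho^{2-q}\|v\|^q$.

In the third case, the function $\xi \mapsto |\xi|^s$ is homogeneous of degree $s$ and smooth away from the origin, hence $(s,C)$-smooth.
Its symmetric difference at $\xi$ in the direction $\xi'$ is at most $C(|\xi|^{s-2}|\xi'|^2+|\xi'|^s)$.
Integrating its Taylor expansion gives~\eqref{poly}, and H\"older's inequality gives~\eqref{upper}.
\end{proof}

Next, we describe the sequence that replaces the minimizers of Nesterov's estimating functions.
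Let $K$ have diameter at most $R$.
For $z_0,\dots,z_N \in K$, we write
\begin{equation}
\label{V}
v_k=z_k-z_{k-1}, \qquad V=\Big( \E\Big\|\sum_{k=1}^N\varepsilon_kv_k\Big\|^s \Big)^{\frac1s}.
\end{equation}

\begin{lemma}
\label{Lem:auxiliary}
Suppose that Assumption~\ref{Ass:space} holds, and fix $z_0 \in K$, $N \geq 1$, and $\eta>0$.
There is a deterministic rule that chooses $z_k \in K$ from $g_1,\dots,g_k \in X^*$ such that, for every sequence $g_1,\dots,g_N$,
\begin{equation}
\label{auxiliary}
\sum_{k=1}^N \langle g_k,z_k-u\rangle \leq \eta\left(1-\Big(\frac{V}{2\chi R}\Big)^s\right), \quad u \in K.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{App:Auxiliary}.
For subspaces of $L^s$, we also give there an explicit rule that needs one convex minimization per step.

\section{Acceleration for highly smooth problems}
\label{Sec:Smooth}
In this section, Assumptions~\ref{Ass:space} and~\ref{Ass:smooth} hold with $q \leq s$, and $K$ has diameter at most $R$.
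We write $\beta=\beta(q)$ and $D=\tau\chi R$.

We first explain the idea.
The error of a momentum method with $N$ steps is a sum of terms like $\psi_f(x_k;v_k/N)$.
Estimating them one by one leads to $\sum_k\|v_k\|^2$, which can be as large as $N^{1-2/s}V^2$.
If all base points $x_k$ were equal, \eqref{poly} would allow us to merge these terms into one term of size $LV^2/N^2$, up to Taylor remainders.
We therefore modify $f$ so that a symmetric difference can be moved from one base point to another, at a price proportional to the decrease of the energy.

Fix integers $J \geq 1$ and $b \geq C_0:=2q^2+4$, and set
\begin{equation*}
N=b^J, \qquad w_i=\frac{b^i}{1+b+\dots+b^J} \quad (0 \leq i \leq J), \qquad \omega=\sum_{i=0}^J 2^{-i}w_i .
\end{equation*}
Note that $w_0 \leq 1/N$ and $2^{-J} \leq \omega \leq 1$.
The \emph{radial average} of a convex function $h$ about $a \in K$ is
\begin{equation*}
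h_a(x)=\sum_{i=0}^J w_i\,h\left(a+2^{-i}(x-a)\right).
\end{equation*}
By convexity,
\begin{equation}
\label{radial}
h_a(a)=h(a), \qquad h_a(x) \leq h(a)-\omega\left(h(a)-h(x)\right).
\end{equation}
If $h$ satisfies Assumption~\ref{Ass:smooth}, then so does $h_a$, with the same parameters.
Indeed, for $x \in K$ the points $x^{(i)}=a+2^{-i}(x-a)$ belong to $K$, and $\psi_{h_a}(x;v)=\sum_iw_i\psi_h(x^{(i)};2^{-i}v)$.

One cycle of the proposed method is given in Algorithm~\ref{Alg:cycle}.
The argument $A$ is an affine map of $K$ into itself.
At level $\ell$, its linear part is $b^{\ell-J}$ times the identity.

\begin{algorithm}
\caption{One cycle of the fast gradient method for~\eqref{model}}
\label{Alg:cycle}
\begin{algorithmic}
\State Given $x^{\mathrm{old}} \in K$ and $\eta>0$, let $z_0=x^{\mathrm{old}}$ and set the global counter $k=0$.
\State Output $x^{\mathrm{new}}=\textsc{Descend}(J,f,x^{\mathrm{old}},\mathrm{id})$.
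\Statex
\Function{Descend}{$\ell,h,a,A$}
\If{$\ell=0$}
\State $k \leftarrow k+1$, \quad $g_k=\nabla h_a(A(z_{k-1}))$
\State Choose $z_k$ by the rule of Lemma~\ref{Lem:auxiliary}, and let $S=\{A(z_k)\}$.
\Else
\State $x_0=a$
\For{$j=1,\dots,b$}
\State $A_j(\cdot)=(1-\frac1b)x_{j-1}+\frac1bA(\cdot)$
\State $x_j=\textsc{Descend}(\ell-1,h_a,x_{j-1},A_j)$
\EndFor
\State $S=\{x_1,\dots,x_b\}$
\EndIf
\State \Return a minimizer of $h$ over $\{a\}\cup\{a+2^{-i}(x-a) : x \in S,\ 0 \leq i \leq J\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

A cycle consists of fewer than $2N$ calls of \textsc{Descend}, of which $N$ are at level $0$.
Each function that occurs is obtained from $f$ by at most $J+1$ radial averagings, so that one evaluation costs at most $(J+1)^{J+1}$ oracle calls.
Hence a cycle makes $O(N)$ oracle calls, all at points of $K$, with a constant that depends on $J$ only.

The algorithm is deterministic, but it is convenient to analyze it with random vectors.
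For a symmetric random vector $Z$, let
\begin{equation*}
\cE_h(x;Z)=\E\,h(x+Z)-h(x)=\E\,\psi_h(x;Z), \qquad
\varrho(Z)=\frac{L}{N}\E\|Z\|^2+M\,\E\|Z\|^q .
\end{equation*}
By convexity, $\cE_h(x;Z)$ and $\E\|Z\|^q$ do not increase when $Z$ is multiplied by a number in $[0,1]$ or when an independent symmetric summand is removed from $Z$.
The following lemma is the only place where~\eqref{poly} is used.

\begin{lemma}
\label{Lem:merge}
Let $h$ satisfy Assumption~\ref{Ass:smooth}, and let $x \in K$. Then
\begin{equation}
\label{amplify}
\psi_h(x;v) \leq \frac{C_0}{b^2}\left(\psi_h(x;bv)+M\|bv\|^q\right), \quad v \in X.
\end{equation}
Moreover, if $Z_1,\dots,Z_b$ are independent and symmetric and $Z=\sum_jZ_j$, then
\begin{equation}
\label{merge}
\sum_{j=1}^b\cE_h(x;Z_j) \leq C_0\Big(\cE_h(x;Z)+\varrho(Z)+\sum_{j=1}^b\varrho(Z_j)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Since $\psi_h(x;\cdot)$ is even, we may replace $P=P_x$ by its even part.
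By~\eqref{poly}, we have $P(0)=0$ and $-M\|v\|^q \leq P(v) \leq \psi_h(x;v)+M\|v\|^q$.
We use Markov's inequality: a polynomial $\pi$ of degree at most $q/2$ satisfies $|\pi'| \leq \frac{q^2}{2}\max_{[0,1]}|\pi|$ on $[0,1]$.

First, take $\pi(t)=P(\sqrt{t}\,bv)$.
On $[0,1]$ we have $|\pi| \leq Q:=\psi_h(x;bv)+M\|bv\|^q$.
Hence $P(v)=\pi(b^{-2}) \leq \frac{q^2}{2}b^{-2}Q$.
Since also $M\|v\|^q \leq b^{-2}Q$, the upper bound in~\eqref{poly} yields~\eqref{amplify}.

Next, take $\pi(t)=\E\,P(\sum_j\xi_jZ_j)$, where the $\xi_j \in \{0,1\}$ have mean $t$ and are independent of each other and of the $Z_j$.
Expand the homogeneous parts of $P$ multilinearly.
A term in which some $Z_j$ occurs an odd number of times has mean zero.
Every other term involves $i \leq q/2$ distinct indices and carries the factor $t^i$.
Thus $\pi$ has degree at most $q/2$, and $\pi'(0)=\sum_j\E\,P(Z_j)$.
Conditioning on the $\xi_j$ shows that $|\pi| \leq \cE_h(x;Z)+M\,\E\|Z\|^q$ on $[0,1]$.
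Markov's inequality and the upper bound in~\eqref{poly} now give~\eqref{merge}.
\end{proof}

The next lemma explains the role of the radial average.
Its estimate does not depend on the distance between the two base points.

\begin{lemma}
\label{Lem:transport}
Let $h$ satisfy Assumption~\ref{Ass:smooth}, let $a,x \in K$, and let $x^{(i)}=a+2^{-i}(x-a)$.
If $\underline{h} \leq \min\{h(a),h(x^{(0)}),\dots,h(x^{(J)})\}$, then every symmetric $Z$ satisfies
\begin{equation*}
\cE_{h_a}(x;Z) \leq \cE_h(a;Z)+\frac12\left(h(a)-\underline{h}\right)+\frac b2\left(h_a(x)-\underline{h}\right)+\varrho(Z).
\end{equation*}
\end{lemma}
\begin{proof}
We have $\cE_{h_a}(x;Z)=\sum_iw_i\cE_h(x^{(i)};2^{-i}Z)$.
The term $i=0$ is at most $\varrho(Z)$, by~\eqref{upper} and $w_0 \leq 1/N$.
For $i \geq 1$, the point $x^{(i)}+2^{-i}Z$ is the midpoint of $a+2^{1-i}Z$ and $x^{(i-1)}$.
Since $h(x^{(i)}) \geq \underline{h}$, it follows that
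\begin{equation*}
\cE_h(x^{(i)};2^{-i}Z) \leq \frac12\cE_h(a;Z)+\frac12\left(h(a)-\underline{h}\right)+\frac12\left(h(x^{(i-1)})-\underline{h}\right).
\end{equation*}
Multiplying by $w_i=bw_{i-1}$ and summing over $i \geq 1$ completes the proof.
\end{proof}

We now analyze a cycle, regarding the points $z_k$ that it has produced as fixed.
To each call of \textsc{Descend} we associate the set $I$ of those $k$ for which $z_k$ is chosen during the call.
With $v_k$ as in~\eqref{V}, we set
\begin{equation*}
Z_I=\frac{2b}{N}\sum_{k \in I}\varepsilon_kv_k, \qquad
\Lambda_I(u)=\frac1N\sum_{k \in I}\langle g_k,z_k-u\rangle, \qquad
\Sigma_I=\sum_{I'}\varrho(Z_{I'}),
\end{equation*}
where $I'$ runs over the index sets of the call itself and of all calls nested in it.

\begin{lemma}
\label{Lem:recursion}
Suppose that $\textsc{Descend}(\ell,h,a,A)$ has the index set $I$ and returns $a^+$.
Let $\Delta=h(a)-h(a^+) \geq 0$ and $B_{\ell}=4C_0(C_0+3)^{\ell}$.
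For any $u \in K$, we have
\begin{equation}
\label{recursion}
\omega^{\ell+1}\left(h(a)-h(A(u))\right) \leq \Lambda_I(u)+B_{\ell}\left(\Delta+\frac{\cE_h(a;Z_I)+\Sigma_I}{b^2}\right).
\end{equation}
\end{lemma}
\begin{proof}
Write $G=h_a$ and $\underline{h}=h(a^+)$.
By the choice of $a^+$, Lemma~\ref{Lem:transport} applies to each $x \in S\cup\{a\}$, and $G(x) \geq \underline{h}$ for such $x$.
Moreover, \eqref{radial} gives
\begin{equation}
\label{target}
\omega\left(h(a)-h(A(u))\right) \leq \Delta+\underline{h}-G(A(u)).
\end{equation}

First, let $\ell=0$ and $I=\{k\}$.
Put $x=A(z_k)$ and $e=-v_k/N$, so that $g_k=\nabla G(x+e)$.
Convexity of $G$ yields the three inequalities
\begin{align*}
G(A(u))+\Lambda_I(u) &\geq G(x+e)-\langle g_k,e\rangle, \\
\langle g_k,e\rangle &\leq G(x+2e)-G(x+e), \\
3G(x) &\leq 2G(x+e)+G(x-2e).
\end{align*}
Together they imply
\begin{equation}
\label{leaf}
G(x) \leq G(A(u))+\Lambda_I(u)+2\psi_G(x;2e).
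\end{equation}
Since $\psi_G(x;2be)=\cE_G(x;Z_I)$, it follows from~\eqref{amplify}, Lemma~\ref{Lem:transport}, and $b \geq C_0$ that
\begin{equation*}
2\psi_G(x;2e) \leq \frac{2C_0}{b^2}\left(\cE_h(a;Z_I)+2\varrho(Z_I)\right)+\Delta+G(x)-\underline{h}.
\end{equation*}
We insert this into~\eqref{leaf} and cancel $G(x)$.
Combining the result with~\eqref{target} proves~\eqref{recursion} for $\ell=0$.

Now let $\ell \geq 1$, and assume the claim for $\ell-1$.
Let $I_1,\dots,I_b$ be the index sets of the $b$ calls made at level $\ell-1$.
None of these calls increases $G$, so that
\begin{equation}
\label{monotone}
\underline{h} \leq G(x_b) \leq \dots \leq G(x_0)=\underline{h}+\Delta.
\end{equation}
By convexity and~\eqref{monotone},
\begin{equation*}
G(x_{j-1})-G(A_j(u)) \geq \frac{G(x_{j-1})-G(A(u))}{b} \geq \frac{\underline{h}-G(A(u))}{b}.
\end{equation*}
Summing the induction hypothesis over $j$ and using~\eqref{monotone} again, we obtain
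\begin{equation}
\label{children}
\omega^{\ell}\left(\underline{h}-G(A(u))\right) \leq \Lambda_I(u)+B_{\ell-1}\Big(\Delta+\frac1{b^2}\sum_{j=1}^b\left(\cE_G(x_{j-1};Z_{I_j})+\Sigma_{I_j}\right)\Big).
\end{equation}
Lemma~\ref{Lem:transport} and~\eqref{monotone} give $\cE_G(x_{j-1};Z_{I_j}) \leq \cE_h(a;Z_{I_j})+b\Delta+\varrho(Z_{I_j})$.
The vectors $Z_{I_j}$ are independent and their sum is $Z_I$.
Hence, by~\eqref{merge},
\begin{equation*}
\sum_{j=1}^b\left(\cE_G(x_{j-1};Z_{I_j})+\Sigma_{I_j}\right) \leq b^2\Delta+C_0\,\cE_h(a;Z_I)+(C_0+2)\Sigma_I.
\end{equation*}
Substituting this into~\eqref{children} and using~\eqref{target}, we get~\eqref{recursion}.
\end{proof}

\begin{lemma}
\label{Lem:cycle}
Let
\begin{equation*}
e(b)=\frac{LD^2}{N^2}+b^{q-2}\frac{MD^q}{N^{\beta}}, \qquad C_1=4^q(J+2), \qquad c_1=\frac{2^{-J(J+1)}}{B_J}.
\end{equation*}
In Algorithm~\ref{Alg:cycle} with $\eta=B_JC_1Ne(b)$, we have
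\begin{equation*}
f(x^{\mathrm{new}})-f(x^*) \leq (1-c_1)\left(f(x^{\mathrm{old}})-f(x^*)\right)+2C_1e(b).
\end{equation*}
\end{lemma}
\begin{proof}
The index sets $I'$ of the calls at any one level form a partition of $I=\{1,\dots,N\}$.
Apply~\eqref{cotype} to the vectors $Z_{I'}$ of this level and take expectations.
Multiplying them by new independent signs does not change their joint distribution, so that $\sum_{I'}\E\|Z_{I'}\|^s \leq (2b\tau V/N)^s$.
There are at most $N$ such sets, and H\"older's inequality gives
\begin{equation*}
\sum_{I'}\E\|Z_{I'}\|^t \leq N^{1-\frac ts}\Big(\frac{2b\tau V}{N}\Big)^t, \quad t \in \{2,q\}.
\end{equation*}
Here we have used $q \leq s$.
We sum over the $J+1$ levels and estimate $\cE_f(x^{\mathrm{old}};Z_I)$ by~\eqref{upper}.
With $\theta=V/(2\chi R)$, the result is
\begin{equation*}
\begin{split}
\frac{\cE_f(x^{\mathrm{old}};Z_I)+\Sigma_I}{b^2} &\leq (J+2)\left(\frac{L(4\theta D)^2}{N^2}+b^{q-2}\frac{M(4\theta D)^q}{N^{\beta}}\right) \\
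&\leq C_1(1+\theta^s)e(b).
\end{split}
\end{equation*}
On the other hand, $\Lambda_I(x^*) \leq B_JC_1(1-\theta^s)e(b)$ by Lemma~\ref{Lem:auxiliary}.
Thus $\theta^s$ cancels when we apply Lemma~\ref{Lem:recursion} to the outermost call with $u=x^*$.
We obtain
\begin{equation*}
c_1\left(f(x^{\mathrm{old}})-f(x^*)\right) \leq f(x^{\mathrm{old}})-f(x^{\mathrm{new}})+2C_1e(b),
\end{equation*}
which is the assertion.
\end{proof}

Repeating the cycle with increasing $b$ gives our main upper bound.

\begin{theorem}
\label{Thm:smooth}
Suppose that Assumptions~\ref{Ass:space} and~\ref{Ass:smooth} hold with $q \leq s$, and let $\delta \in (0,1)$.
There is a deterministic method that, after $n \geq 1$ oracle calls, returns $\hat{x}_n \in K$ with
\begin{equation*}
f(\hat{x}_n)-f(x^*) \leq C\left(\frac{LD^2}{n^2}+\frac{MD^q}{n^{\beta(q)-\delta}}\right), \qquad D=\tau\chi R,
\end{equation*}
where $C$ depends on $q$ and $\delta$ only.
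If $q=2$, one may take $\delta=0$.
\end{theorem}
\begin{proof}
Let $J$ be the smallest positive integer with $(q-2)/J \leq \delta$.
Pick any $y \in K$, and start from a minimizer $y^+$ of $\langle\nabla f(y),\cdot\rangle$ on $K$.
By convexity and~\eqref{upper},
\begin{equation}
\label{initial}
\begin{split}
f(y^+)-f(x^*) &\leq f(y^+)-f(y)-\langle\nabla f(y),y^+-y\rangle \\
&\leq 2\psi_f(y;y^+-y) \leq 2(LR^2+MR^q).
\end{split}
\end{equation}
Fix an integer $\nu$ with $(1-c_1)^{\nu} \leq 2^{-Jq-1}$.
Stage $i=0,1,\dots$ consists of $\nu$ cycles with $b=b_i:=2^i\lceil C_0\rceil$ and with $\eta$ as in Lemma~\ref{Lem:cycle}.
The error $\Delta_i$ after stage $i$ satisfies
\begin{equation*}
\Delta_i \leq 2^{-Jq-1}\Delta_{i-1}+\frac{2C_1}{c_1}e(b_i),
\end{equation*}
where $\Delta_{-1}$ is the error of $y^+$.
Since $\beta \leq q$, we have $e(b_{i-1}) \leq 2^{Jq}e(b_i)$.
It follows from~\eqref{initial} by induction that $\Delta_i \leq Ce(b_i)$.

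Stages $0,\dots,i$ use $O(b_i^J)$ oracle calls in total.
Hence the last stage completed within $n$ calls has $N=b_i^J \geq n/C$.
Its output satisfies the asserted bound because $b_i^{q-2} \leq N^{\delta}$.
If no stage has been completed, then $n$ is bounded by a constant and~\eqref{initial} suffices.
\end{proof}

The first term in Theorem~\ref{Thm:smooth} carries no loss in $n$.
In particular, the error is $O(n^{-2})$ whenever $\beta(q)>2$, that is, $q>3s/(s+1)$.
Since $C$ does not depend on $s$, we can also treat the limiting norms.

\begin{corollary}
\label{Cor:infinity}
Let $X$ be $\mathbb{R}^d$ with the maximum norm or $\mathbb{R}^{d\times d}$ with the spectral norm, where $d \geq 2$, and let $\delta \in (0,1)$.
If Assumption~\ref{Ass:smooth} holds for some $q \geq 2$, then $n$ oracle calls give the error
\begin{equation*}
O\left(\frac{L(R\log d)^2}{n^2}+\frac{M(R\log d)^q}{n^{q-1-\delta}}\right).
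\end{equation*}
If $f$ is as in the second case of Lemma~\ref{Lem:examples}, then an $\epsilon$-solution is obtained with
\begin{equation*}
O\left(1+R\log d\,\sqrt{\frac{L}{\epsilon}}+\Big(\frac{R\log d}{\rho}\Big)^{1+\delta}\right)
\end{equation*}
oracle calls.
The constants depend only on $(q,\delta)$ and on $\delta$, respectively.
\end{corollary}
\begin{proof}
Use the $\ell_s$ or the Schatten $s$-norm with $s=\max\{q,\log d\}$.
It is between $1$ and $3$ times the given norm, and we have $\tau=1$, $\chi=O(s)$, and $\beta(q) \geq q-1$.
This proves the first claim.
For the second, write $\tilde{D}=R\log d$ and choose $q>4$ with $(q-2)/(q-\frac72) \leq 1+\delta$.
The first claim, with $M=L\rho^{2-q}$ and $\frac12$ in place of $\delta$, bounds the error by a multiple of
\begin{equation*}
\frac{L\tilde{D}^2}{n^2}\left(1+\frac{(\tilde{D}/\rho)^{q-2}}{n^{q-7/2}}\right).
\end{equation*}
The last factor is at most $2$ once $n \geq (\tilde{D}/\rho)^{1+\delta}$.
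\end{proof}

For comparison, the methods of~\cite{CGM:2024} in the maximum norm obtain the error $O(MR^qn^{-(q-1)})$ with a tensor oracle.
They obtain the count $\widetilde{O}(R/\rho)$ with an oracle that minimizes $f$ over balls of radius $\rho$.

\section{Extension to uniformly convex problems}
\label{Sec:Uniform}
In this section, we return to uniformly convex energies.
We combine Theorem~\ref{Thm:smooth} with the restarting argument of~\cite{NN:1985}.

\begin{theorem}
\label{Thm:uniform}
In the setting of Theorem~\ref{Thm:smooth}, let $f$ be $(p,\mu)$-uniformly convex on $K$, where $p>2$ and $p \geq q$.
Suppose that $x_0 \in K$ and $\Delta_0 \geq f(x_0)-f(x^*)$ are given.
For $0<\epsilon \leq \Delta_0/2$, an $\epsilon$-solution of~\eqref{model} is obtained with
\begin{equation*}
O\left(\kappa^{\frac12}\epsilon^{-\frac{p-2}{2p}}+\left(1+\Big(M\mu^{-\frac qp}\epsilon^{-\frac{p-q}{p}}\Big)^{\frac1{\beta(q)-\delta}}\right)\log\frac{\Delta_0}{\epsilon}\right)
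\end{equation*}
oracle calls, where $\kappa$ was defined in~\eqref{Euclid}.
The constant depends on $p$, $q$, $\delta$, $\tau$, and $\chi$ only.
\end{theorem}
\begin{proof}
Let $\Delta_i=2^{-i}\Delta_0$, and suppose that $f(x_i)-f(x^*) \leq \Delta_i$.
Uniform convexity implies $\|x_i-x^*\| \leq R_i:=(p\Delta_i/\mu)^{1/p}$.
We apply Theorem~\ref{Thm:smooth} on the set $\{x \in K : \|x-x_i\| \leq R_i\}$.
It produces a point $x_{i+1}$ with error at most $\Delta_{i+1}$ after
\begin{equation*}
O\left(1+\Big(\frac{LR_i^2}{\Delta_i}\Big)^{\frac12}+\Big(\frac{MR_i^q}{\Delta_i}\Big)^{\frac1{\beta(q)-\delta}}\right)
\end{equation*}
calls.
We sum over the $O(\log(\Delta_0/\epsilon))$ indices with $\Delta_i>\epsilon$.
The second term grows geometrically in $i$ and the third is nondecreasing, which gives the result.
\end{proof}

For~\eqref{sLap}, we have $p=s$ by~\eqref{Lindqvist} below and $q=s$ by Lemma~\ref{Lem:examples}.
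For every energy with $p=q=s>2$ on a subspace of $W_0^{1,s}(\Omega)$, Theorem~\ref{Thm:uniform} gives the Euclidean count~\eqref{Euclid} plus $O(\log\epsilon^{-1})$.
That is,
\begin{equation}
\label{sLap_rate}
f(\hat{x}_n)-f(x^*)=O\left(n^{-\frac{2s}{s-2}}\right),
\end{equation}
independently of the mesh.
This counts evaluations of $f$ and $\nabla f$ only.
As for any mirror-type method in $W^{1,s}$, each step also involves a nonlinear problem determined by the norm; see~\eqref{explicit}.

\section{Lower complexity bounds}
\label{Sec:Lower}
In this section, $X=\ell_s^d$ with $2 \leq s<\infty$, and $r>2$.
Let $\mathcal{F}$ be the class of convex functions on $X$ that are $(2,L)$-smooth and $(r,M)$-smooth.
We construct a family of hard instances with a parameter $m$.
It interpolates between the chain of Nesterov~\cite{Nesterov:2018}, for $m=1$, and the smoothed maximum of Guzm\'an and Nemirovski~\cite{GN:2015}, for $m=n$.
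The intermediate values of $m$ are responsible for the saturation.
We need the following smoothing of the maximum, which is constructed in Appendix~\ref{App:Max}.

\begin{lemma}
\label{Lem:max}
For all integers $k,m \geq 1$, there is a convex function $\sigma \in C^k(\mathbb{R}^m)$ with the following properties, where $C$ depends on $k$ and $s$ only.
\begin{enumerate}
\item $\max_jy_j-1 \leq \sigma(y) \leq \max_jy_j$.
\item $\partial_i\sigma(y)=0$ whenever $y_i<\max_jy_j-1$.
\item $|D^i\sigma(y)[v,\dots,v]| \leq C\|v\|_s^i$ for $1 \leq i \leq k$.
\end{enumerate}
\end{lemma}

\begin{proposition}
\label{Prop:lower}
Let $1 \leq m \leq n$ be integers, let $d \geq n2^{3n+1}$, and write
\begin{equation*}
\alpha(m)=\frac{LR^2}{n^2}m^{1-\frac2s}, \qquad \gamma(m)=\frac{MR^r}{n^r}m^{1-\frac rs}.
\end{equation*}
For every deterministic method that makes $n$ oracle calls and returns $\hat{x}$, there are $f \in \mathcal{F}$ and $\bar{x}$ with $\|\bar{x}\| \leq R$ such that
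\begin{equation*}
f(\hat{x})-f(\bar{x}) \geq c\min\{\alpha(m),\gamma(m)\}.
\end{equation*}
There is also such a pair with $f$ quadratic and $f(\hat{x})-f(\bar{x}) \geq c\,\alpha(1)$.
The constant $c>0$ depends on $r$ and $s$ only.
\end{proposition}
\begin{proof}
Let $T=\lceil(n+1)/m\rceil$, so that $n+1 \leq mT \leq 2n$.
For $\xi \in \mathbb{R}^T$, define
\begin{equation*}
\varphi(\xi)=\Big(1+\sum_{i=1}^{T-1}(\xi_i-\xi_{i+1})^2\Big)^{\frac12}-1-\frac{\xi_1}{\sqrt{T}}.
\end{equation*}
This function is convex.
Its derivatives of each positive order are bounded in the Euclidean norm, independently of $T$.
Moreover, $\varphi(0)=0$, and the Cauchy--Schwarz inequality shows that $\varphi(\xi) \geq -1$ if $\xi_T=0$.

Split $\xi \in \mathbb{R}^{mT}$ into $m$ consecutive blocks $\xi^1,\dots,\xi^m$ of length $T$.
With $\sigma$ from Lemma~\ref{Lem:max} for $k=\lceil r\rceil$, set
\begin{equation*}
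\Phi(\xi)=\sigma\left(\varphi(\xi^1)-3,\varphi(\xi^2)-6,\dots,\varphi(\xi^m)-3m\right).
\end{equation*}
The function $\sigma$ is nondecreasing in each variable by construction, so $\Phi$ is convex.
By the chain rule, the derivatives of $\Phi$ of orders $1,\dots,\lceil r\rceil$ are bounded in the norm $(\sum_j|\xi^j|^s)^{1/s}$ by a constant that depends on $r$ and $s$ only.

We claim that $\Phi$ is a zero-chain in the sense of~\cite{CDHS:2020}: for $1 \leq k \leq mT$,
\begin{equation}
\label{chain}
\xi_i=0 \text{ for all } i \geq k \quad\Longrightarrow\quad \partial_i\Phi(\xi)=0 \text{ for all } i>k.
\end{equation}
Let $j=j(k)$ be the block that contains the index $k$.
Its last coordinate vanishes, so the $j$th argument of $\sigma$ is at least $-3j-1$.
All later arguments are at most $-3j-3$, and they do not contribute to $\nabla\Phi(\xi)$ by Lemma~\ref{Lem:max}.
Within the $j$th block, \eqref{chain} follows from the definition of $\varphi$.
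We also note that
\begin{equation}
\label{gap}
\Phi(\xi) \geq -3m-2 \text{ if } \xi_{mT}=0, \qquad \Phi\left(6m\sqrt{T}(1,\dots,1)\right) \leq -6m-3.
\end{equation}

Next, we transfer $\Phi$ to $\ell_s^d$.
Let $H=3n+1$.
Ignoring surplus coordinates, we identify $x \in \ell_s^d$ isometrically with an $m$-tuple of functions $x^j$ on $\{-1,1\}^H$, normed by $(\sum_j\E|x^j(\varepsilon)|^s)^{1/s}$.
Put $Q_jx=\E[x^j(\varepsilon)\varepsilon] \in \mathbb{R}^H$.
Bessel's inequality gives $|Q_jx| \leq \|x^j\|_{L^2} \leq \|x^j\|_{L^s}$.
For orthonormal vectors $u_1,\dots,u_{mT} \in \mathbb{R}^H$, define
\begin{equation*}
f(x)=w\,\Phi(\xi(x)), \qquad \xi_k(x)=\frac{u_k\cdot Q_{j(k)}x}{\rho},
\end{equation*}
where
\begin{equation*}
\rho=\frac{R}{12\sqrt{s}\,n\,m^{1/s}}, \qquad w=c\min\{L\rho^2,M\rho^r\}.
\end{equation*}
The $i$th derivative of $f$ is bounded by $Cw\rho^{-i}$ for $1 \leq i \leq \lceil r\rceil$.
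Hence $f \in \mathcal{F}$ if $c$ is small enough.

We choose the vectors $u_k$ while the method runs, and regard $\hat{x}$ as the $(n+1)$th query.
After the $k$th query, let $u_k$ be a unit vector orthogonal to $u_1,\dots,u_{k-1}$ and to the images under $Q_{j(k)}$ of all queries made so far.
The remaining $u_k$ are chosen in the same way at the end.
This is possible because there are at most $3n$ orthogonality conditions.
The $k$th query then has $\xi_i=0$ for all $i \geq k$.
By~\eqref{chain}, the answer to it depends on $u_1,\dots,u_k$ only, so the construction is consistent.
In particular, $\xi_{mT}(\hat{x})=0$.

Finally, let $\bar{x}^j(\varepsilon)=6m\sqrt{T}\rho\sum_{k:\,j(k)=j}u_k\cdot\varepsilon$.
Then $\xi(\bar{x})=6m\sqrt{T}(1,\dots,1)$, and Khintchine's inequality gives $\|\bar{x}\| \leq 6\sqrt{s}\,mT\rho\,m^{1/s} \leq R$.
By~\eqref{gap}, we have $f(\hat{x})-f(\bar{x}) \geq 3mw$, which is the first claim.

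For the second claim, repeat the construction with $m=1$, $w=cL\rho^2$, and
\begin{equation*}
\Phi(\xi)=\sum_{i=1}^{T-1}(\xi_i-\xi_{i+1})^2-\frac{\xi_1}{\sqrt{T}}.
\end{equation*}
This function satisfies~\eqref{chain}.
It is at least $-\frac14$ when $\xi_T=0$, and it equals $-6$ at $6\sqrt{T}(1,\dots,1)$.
Being quadratic, $f$ is $(r,M)$-smooth for every $M$.
\end{proof}

We can now prove~\eqref{law}.
Let $K$ be the ball of radius $R$ about the origin in $\ell_s^d$.
Let $\mathcal{R}_n$ be the infimum, over deterministic methods that make $n$ oracle calls, of the worst-case error $f(\hat{x})-\min_Kf$ on $\mathcal{F}$.

\begin{theorem}
\label{Thm:minimax}
Let $2 \leq s<\infty$, $r>2$, and $q=\min\{r,s\}$.
With the notation~\eqref{beta}, define
\begin{equation*}
E_n(\delta)=\frac{LR^2}{n^2}+\min\left\{\frac{LR^2}{n^{\beta(2)}},\frac{M_qR^q}{n^{\beta(q)-\delta}}\right\}.
\end{equation*}
For all $L,M,R>0$, $n \geq 1$, and $\delta \in (0,1)$, we have
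\begin{equation*}
c\,E_n(0) \leq \mathcal{R}_n \leq C\,E_n(\delta).
\end{equation*}
The upper bound holds for every $d$, and the lower bound holds for $d \geq n2^{3n+1}$.
The constant $c>0$ depends on $r$ and $s$ only, and $C$ depends on $r$, $s$, and $\delta$ only.
\end{theorem}
\begin{proof}
By Lemma~\ref{Lem:examples}, Theorem~\ref{Thm:smooth} applies both with the order $2$ and with the order $q$.
The better of the two methods gives the upper bound.

By Proposition~\ref{Prop:lower}, we have $\mathcal{R}_n \geq c\,\alpha(1)$ and $\mathcal{R}_n \geq c\min\{\alpha(m),\gamma(m)\}$.
After decreasing $c$, the latter holds for all real $m \in [1,n]$.
If $r \leq s$, it suffices to take $m=n$.
If $r>s$, then $q=\beta(q)=s$, and we observe that
\begin{equation*}
\alpha(m)^{\frac{r-s}{r-2}}\gamma(m)^{\frac{s-2}{r-2}}=\frac{M_sR^s}{n^s}=:\Gamma
\end{equation*}
does not depend on $m$.
If $\Gamma \leq \alpha(1)$, as is always the case for $s=2$, the bound $\mathcal{R}_n \geq c\,\alpha(1)$ suffices.
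Let therefore $s>2$ and $\Gamma>\alpha(1)$.
If $\Gamma \geq \alpha(n)$, then $\gamma(n) \geq \alpha(n)$, and we take $m=n$.
Otherwise, we choose $m \in (1,n)$ with $\alpha(m)=\Gamma$, and then $\gamma(m)=\Gamma$ as well.
\end{proof}

\begin{remark}
\label{Rem:saturation}
Let $r>s>2$, and choose $M$ so that $\alpha(\sqrt{n})=\gamma(\sqrt{n})$.
Then $\mathcal{R}_n$ exceeds the Euclidean bound $LR^2/n^2=\alpha(1)$ by a factor of order at least $n^{(s-2)/(2s)}$.
It exceeds the tensor rate $MR^r/n^{\beta(r)}=\gamma(n)$ of~\cite{CGM:2024} by a factor of order at least $n^{(r-s)/(2s)}$.
Thus the restriction $q \leq s$ in Theorem~\ref{Thm:smooth} cannot be relaxed.
\end{remark}

\begin{remark}
\label{Rem:uniform}
The rate~\eqref{sLap_rate} is optimal for the class $p=q=s>2$ on $\ell_s^d$.
To see this, add the known function $\|x\|_s^s$ to the quadratic instance of Proposition~\ref{Prop:lower} with $R \leq 1$, and minimize the sum on the unit ball.
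The error is at least $cLR^2n^{-2}-R^s$.
Taking $R$ to be a small multiple of $n^{-2/(s-2)}$ gives the lower bound $n^{-2s/(s-2)}$, up to a constant.
The same argument with $m=n$ and sufficiently large $M$ gives $n^{-(s+2)/(s-2)}$ when only uniform convexity and a Lipschitz gradient on the ball are assumed.
Hence~\eqref{sLap_rate} cannot be derived from these two properties alone.
\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}
We have determined, up to an arbitrarily small power of $n$, the deterministic first-order complexity of convex minimization in $\ell_s$, $s \geq 2$, for every order of smoothness above two.
Up to the order $s$, gradient methods nearly match tensor methods until they reach the Euclidean rate $n^{-2}$.
Beyond the order $s$, they benefit only through interpolation.
In particular, the Euclidean complexity of uniformly convex problems remains valid in the natural norm of the $s$-Laplacian.

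Several questions remain.
Our bounds leave the factor $n^{\delta}$ in one term, and the lower bounds cover only deterministic methods in high dimension.
The constant in Theorem~\ref{Thm:smooth} grows quickly as $\delta$ tends to zero, and we make no claim about practical efficiency.
Finally, the method requires the constants in the assumptions, and it handles uniform convexity by restarts.
It would be interesting to obtain the same bounds with a single-loop method of the kind studied in~\cite{Park:2022}.

\appendix

\section{Auxiliary sequences}
\label{App:Auxiliary}
This appendix contains two constructions of the points $z_k$.
The first follows the Burkholder method in online learning~\cite{FRS:2017}.
It differs in that $z_k$ is chosen after $g_k$ is revealed, and in that the martingale inequality is applied to the points rather than to the gradients.

\begin{proof}[Proof of Lemma~\ref{Lem:auxiliary}]
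The function $\Theta(z_1,\dots,z_N)=(V/(2\chi R))^s$ is convex and continuous on $K^N$.
For $0 \leq k<N$ and $u \in K$, let
\begin{equation*}
U_k(z_1,\dots,z_k;u)=\sup\E\,\Theta(z_1,\dots,z_k,Y_{k+1},\dots,Y_N).
\end{equation*}
The supremum is taken over all $K$-valued martingales $Y_{k+1},\dots,Y_N$ with mean $u$ on finite filtered probability spaces.
Let $U_N(z_1,\dots,z_N;u)=\Theta(z_1,\dots,z_N)$.

As a supremum of continuous convex functions, $U_k$ is convex and lower semicontinuous in $(z_1,\dots,z_k)$.
It is concave in $u$, because two martingales can be mixed by an initial coin toss.
Placing the constant $Y_k=u$ in front of a martingale shows that
\begin{equation}
\label{Bellman}
U_k(z_1,\dots,z_{k-1},u;u) \leq U_{k-1}(z_1,\dots,z_{k-1};u).
\end{equation}
Along any $K$-valued martingale, the triangle inequality and~\eqref{UMD} give $(\E V^s)^{1/s} \leq R+\chi R$.
Hence $U_0 \leq 1$.

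Given $z_1,\dots,z_{k-1}$ and $g_1,\dots,g_k$, define
\begin{equation*}
\Psi_k(z,u)=\eta U_k(z_1,\dots,z_{k-1},z;u)+\sum_{i<k}\langle g_i,z_i-u\rangle+\langle g_k,z-u\rangle.
\end{equation*}
Let $z_k$ minimize $\sup_{u \in K}\Psi_k(\cdot,u)$ on $K$, and denote the minimum by $W_k$.
Set $W_0=\eta\sup_KU_0 \leq \eta$.
The set $K$ is compact and convex, and $\Psi_k$ is convex and lower semicontinuous in $z$ and concave in $u$.
Therefore, the minimax theorem~\cite{Fan:1953} and~\eqref{Bellman} yield
\begin{equation*}
W_k=\sup_{u \in K}\min_{z \in K}\Psi_k(z,u) \leq \sup_{u \in K}\Psi_k(u,u) \leq W_{k-1}.
\end{equation*}
Thus $W_N \leq \eta$, which is~\eqref{auxiliary}.
\end{proof}

The second construction uses pointwise weights, in the spirit of AdaGrad~\cite{DHS:2011}.
It relies on the inequality~\cite{Lindqvist:1990}
\begin{equation}
\label{Lindqvist}
|y+v|^s \geq |y|^s+s|y|^{s-2}y\cdot v+2^{1-s}|v|^s, \quad y,v \in \mathbb{R}^d,\ s \geq 2.
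\end{equation}

\begin{lemma}
\label{Lem:explicit}
Let $X$ be a subspace of $L^s(\Omega;\mathbb{R}^d)$ with $s>2$, and let $\lambda>0$.
Define $S_k=(\sum_{i=1}^k|v_i|^2)^{1/2}$ pointwise, with $S_0=S_{-1}=0$, and let $z_k=\argmin_{z \in K}\phi_k(z)$, where
\begin{equation}
\label{explicit}
\phi_k(z)=\sum_{i=1}^k\langle g_i,z\rangle+\lambda\int_{\Omega}\left(S_{k-1}^{s-2}|z-z_0|^2+|z-z_0|^s\right).
\end{equation}
Then~\eqref{auxiliary} holds with $\eta=C\lambda R^s$, for some constants $C$ and $\chi$ that depend on $s$ only.
\end{lemma}
\begin{proof}
The weights are nondecreasing in $k$.
Hence the optimality of $z_{k-1}$ and~\eqref{Lindqvist} imply
\begin{equation}
\label{step}
\phi_k(z_k) \geq \phi_{k-1}(z_{k-1})+\langle g_k,z_k\rangle+\lambda\int_{\Omega}\left(S_{k-2}^{s-2}|v_k|^2+2^{1-s}|v_k|^s\right).
\end{equation}
Pointwise, the mean value theorem and Young's inequality give
\begin{equation*}
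S_k^s-S_{k-1}^s \leq \frac s2S_k^{s-2}|v_k|^2 \leq C\left(S_{k-2}^{s-2}|v_k|^2+|v_{k-1}|^s+|v_k|^s\right),
\end{equation*}
where $v_0=0$.
We sum~\eqref{step} over $k$, and use $\phi_0(z_0)=0$ and $\phi_N(z_N) \leq \phi_N(u)$.
With $t=\|S_N\|_{L^s}$, the inequalities of H\"older and Young yield
\begin{equation*}
\sum_{k=1}^N\langle g_k,z_k-u\rangle \leq \lambda\left(t^{s-2}R^2+R^s-ct^s\right) \leq \lambda\left(CR^s-\frac c2t^s\right).
\end{equation*}
Khintchine's inequality, applied pointwise, gives $V \leq \sqrt{s}\,t$ and completes the proof.
\end{proof}

\end{document}
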